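# Hypercomplex Toeplitz Matrices and Winding Numbers: Theorems of Hurwitz and Frobenius Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complex Toeplitz operator with a continuous zero-free generating function is invertible exactly when the winding number vanishes. We determine all linear spaces $V$ of real square matrices, containing the identity, for which this criterion remains true when the coefficients are taken from $V$. They are the spaces that can be made block triangular with Hurwitz–Radon diagonal blocks for one quadratic form. We also show that Coburn's lemma holds for all bounded generating functions over $V$ exactly when $V$ generates the real, complex or quaternion algebra modulo the radical. Thus, among finite-dimensional simple unital real algebras, associative or not, the winding number criterion characterizes $\mathbb R,\mathbb C,\mathbb H,\mathbb O$, and Coburn's lemma for bounded functions characterizes $\mathbb R,\mathbb C,\mathbb H$. For continuous quaternion and octonion generating functions, the winding number becomes a Brouwer degree on $S^3$ or $S^7$. It determines the left spectrum and the stability of the finite Toeplitz matrices.

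## 1 Introduction

A hypercomplex number system is a finite-dimensional real algebra with identity, not necessarily associative. Examples are the quaternions $\mathbb H$, with imaginary units $\mathtt i,\mathtt j,\mathtt k$, the octonions $\mathbb O$, the split and dual quaternions, and the Clifford algebras. We consider the Toeplitz matrices

$$
T_n=\begin{bmatrix}t_0&t_{-1}&\cdots&t_{1-n}\\ t_1&t_0&\ddots&\vdots\\ \vdots&\ddots&\ddots&t_{-1}\\ t_{n-1}&\cdots&t_1&t_0\end{bmatrix},\qquad T=[t_{j-k}]_{j,k\ge0},
$$

with entries in such a system. An entry acts by left multiplication, so it may be regarded as a real matrix. We therefore allow the $t_k$ to range over any linear space $V$ of real $d\times d$ matrices that contains $I$.

For complex entries and a continuous generating function, the spectrum of $T$ consists of the range of that function and the points about which it winds. The same winding number governs the growth of $\|(T_n-\lambda)^{-1}\|$; see [5, 11, 16]. Underlying these facts is Coburn's lemma [8], which says that one of $T$ and $T^*$ is injective unless $T=0$. For general block Toeplitz matrices the lemma fails, and the winding number gives only the Fredholm index.

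Lin, Ng and Pan [14] developed generating functions for Hermitian quaternion Toeplitz matrices. They closed by asking how the spectra of general quaternion Toeplitz matrices depend on the generating function, and whether the winding number extends to the hypercomplex domain. In the block setting, Câmara, Rodman and Spitkovsky [7] asked which classes of matrix symbols have Coburn's property, and gave sufficient conditions.

Our aim is to find every space $V$ to which the winding number criterion or Coburn's lemma extends. The results are as follows.

- The winding number decides invertibility for all continuous generating functions over $V$, or merely for all banded ones, if and only if $V$ has a block triangular form whose diagonal blocks satisfy $\rho(v)^{\rm T}\rho(v)=Q(v)I$ for a single quadratic form $Q$ (Theorem 2.2).
- Coburn's lemma holds for all bounded generating functions over $V$ if and only if the algebra generated by $V$ is $\mathbb R$, $\mathbb C$ or $\mathbb H$ modulo its radical (Theorem 3.1). In particular, it fails over $\mathbb O$, although it holds there for continuous invertible generating functions.
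- For continuous generating functions over $\mathbb H$ or $\mathbb O$, the left spectrum is described by the Brouwer degree of $q\mapsto\sum t_kq^k$ on the unit sphere (Theorem 4.3). This does not describe the nonreal right spectrum, which is not determined even by the pointwise eigenvalues of the symbol (Example 4.4).

The main work lies in the necessity parts of the first two results, which to our knowledge are new. A linear space is not closed under products. We show nevertheless that certain long products of polynomials over $V$ can be replaced by one polynomial over $V$ without changing the Wiener–Hopf indices. The winding number criterion then forces the real group generated by $V$ to be compact modulo scalars, when $V$ is irreducible.

The sufficiency parts have close predecessors. The quaternion Wiener algebra and its Toeplitz operators were studied in [1], and Wiener–Hopf factorization in that algebra in [17]. The principle that a compact real form rules out unequal indices appears for loop groups in Brander's work [6]. Distribution results for quaternion block Toeplitz sequences are given in [13].

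Section 2 proves the classification for continuous functions and Section 3 the classification for bounded ones. Section 4 treats hypercomplex algebras and their spectra, and Section 5 contains concluding remarks. One interpolation lemma is proved in Appendix A.

### 1.1 Preliminaries

Throughout, $V\subset\mathbb R^{d\times d}$ is a linear space with $I\in V$, and $V_{\mathbb C}=V+iV$. The complex unit $i$ commutes with all coefficients and is distinct from $\mathtt i$. Linear maps and quadratic forms on $V$ are extended polynomially to $V_{\mathbb C}$. The unit circle is denoted by $\mathbb T$.

A *generating function over $V$* is a function $f\in L^\infty(\mathbb T;\mathbb C^{d\times d})$ whose Fourier coefficients $t_k$ lie in $V$. It defines the matrices $T_n(f)$ and the operator $T(f)$ on $\ell^2(\mathbb N;\mathbb R^d)$. The complexification of $T(f)$ is the usual block Toeplitz operator on the Hardy space $H^2(\mathbb C^d)$.

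We call $f$ *regular* if it is continuous and $\det f$ has no zeros on $\mathbb T$, and we then put $w(f)=\operatorname{wind}\det f$. The sequence $\{T_n(f)\}$ is *stable* if its terms are invertible for large $n$, with uniformly bounded inverses.

**Lemma 1.1** (see [5, 11, 12]). *Let $f\in L^\infty(\mathbb T;\mathbb C^{d\times d})$.*

**(i)** *If $f$ is continuous and $1<p<\infty$, then $T(f)$ is Fredholm on $H^p$ exactly when $f$ is regular, and its index is then $-w(f)$. If moreover $d=1$ and $w(f)\ge0$, then $T(f)$ is injective.*

**(ii)** *If $f=f_-gf_+$ with $f_+^{\pm1}\in H^\infty$ and $f_-^{\pm1}\in\overline{H^\infty}$, then $T(f)=T(f_-)T(g)T(f_+)$, and $T(f_\pm)$ are invertible.*

**(iii)** *For continuous $f$, the sequence $\{T_n(f)\}$ is stable exactly when $T(f)$ and $T(\tilde f)$ are both invertible, where $\tilde f(z)=f(1/z)$.*

**(iv)** *Let $f$ be continuous apart from finitely many jumps, with all one-sided limits invertible. Suppose that no jump matrix $f(z-0)^{-1}f(z+0)$ has a negative eigenvalue. Then $T(f)$ is Fredholm on $H^2$. The number $-2\pi\operatorname{ind}T(f)$ is the total increment of $\arg\det f$ along the arcs of continuity, plus the sum of the principal arguments of the eigenvalues of all jump matrices.*

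For quaternions we use the complex representation $\chi:\mathbb H\otimes\mathbb C\to\mathbb C^{2\times2}$, as in [14], given by

$$
\chi(\mathtt i)=i\sigma,\qquad \sigma=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad \chi(\mathtt j)=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
$$

After complexification, left multiplication by $a$ on $\mathbb H$ is $\chi(a)\oplus\chi(a)$, and right multiplication is $\chi(a)^{\rm T}\oplus\chi(a)^{\rm T}$, each in a suitable fixed basis.

## 2 The Winding Number Criterion

### 2.1 Hurwitz–Radon Spaces

**Definition 2.1.** The space $V$ is of *Hurwitz–Radon type* if there are a positive semidefinite quadratic form $Q$ on $V$ and a basis of $\mathbb R^d$ in which all $v\in V$ are block upper triangular, with diagonal blocks satisfying

$$
\rho_j(v)^{\rm T}\rho_j(v)=Q(v)I\qquad\text{for all } j \text{ and all } v\in V. \tag{2.1}
$$

**Theorem 2.2.** *For a linear space $V\subset\mathbb R^{d\times d}$ containing $I$, the following are equivalent.*

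**(i)** *$T(f)$ is invertible for every regular Laurent polynomial $f$ over $V$ with $w(f)=0$.*

**(ii)** *For every regular $f$ over $V$, one of $T(f)$ and $T(f)^*$ is injective.*

**(iii)** *$\{T_n(f)\}$ is stable for every regular $f$ over $V$ with $w(f)=0$.*

**(iv)** *$V$ is of Hurwitz–Radon type.*

We refer to (i) as the *winding number criterion*. The implication (i)⇒(iv) occupies Sections 2.2–2.4.

*Proof of* (iv)⇒(ii)⇒(iii)⇒(i). Assume (iv), and let $f$ be regular. Since $(\det f)^2=Q(f)^d$, the function $Q(f)$ has no zeros. Each diagonal block $g=\rho_j(f)$ satisfies $g^{\rm T}g=gg^{\rm T}=Q(f)I$.

When we pass from $H^2$ to $H^4$, the kernel of $T(g)$ can only shrink and its cokernel can only grow. The index does not change, so the two kernels coincide.

Suppose this kernel is nonzero. Then it contains some $x\ne0$ with real Taylor coefficients. The scalar function $x^{\rm T}x$ belongs to $H^2$, and it is nonzero because it equals $|x(r)|^2$ at real points $r\in(-1,1)$. As $gx$ has only negative Fourier modes, so does

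$$
(gx)^{\rm T}(gx)=Q(f)\,x^{\rm T}x .
$$

Lemma 1.1(i) gives $\operatorname{wind}Q(f)<0$. The same argument for $g^*$ shows that a nonzero kernel of $T(g)^*$ forces $\operatorname{wind}Q(f)>0$. Hence either all diagonal blocks of $T(f)$ are injective, or all their adjoints are. This proves (ii).

Under (ii), if $w(f)=0$ then $T(f)$ and $T(\tilde f)$ have index zero and are therefore invertible. Lemma 1.1(iii) now gives (ii)⇒(iii), and it also gives (iii)⇒(i). ∎

### 2.2 The Quadratic Form

In the notation $z^K$, the matrix $K$ is always diagonalizable with integer eigenvalues.

**Lemma 2.3.** *Let $V$ satisfy the winding number criterion.*

**(i)** *Let $f$ be a Laurent polynomial over $V$ with $f=f_-z^Kf_+$. Here $f_+$ and $f_-$ are rational, and they are holomorphic and invertible on $|z|\le1$ and on $1\le|z|\le\infty$, respectively. Then $K$ is a scalar matrix.*

**(ii)** *There is a positive semidefinite quadratic form $Q$ on $V$ such that every eigenvalue $\lambda$ of every $v\in V$ satisfies $|\lambda|^2=Q(v)$. In particular,*

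$$
(\det v)^2=Q(v)^d\qquad(v\in V_{\mathbb C}). \tag{2.2}
$$

*Proof.* For (i), the function

$$
z^{-\operatorname{tr}K}f(z^d)=f_-(z^d)\,z^{dK-(\operatorname{tr}K)I}\,f_+(z^d)
$$

is a regular Laurent polynomial over $V$ with winding number zero. By Lemma 1.1(ii), the Toeplitz operator of the middle factor is invertible. It is similar to a direct sum of powers of the shift and of its adjoint. Hence $dK=(\operatorname{tr}K)I$.

For (ii), let $x\in\mathbb R$ and $r>0$, with no eigenvalue of $v$ on the circle $|\lambda-x|=r$. Let $\Pi$ be the spectral projection for the eigenvalues inside this circle. The polynomial $f(z)=(rz+x)I-v$ has the factorization

$$
f=\big(z^{-1}f\,\Pi+I-\Pi\big)\;z^{\Pi}\;\big(\Pi+f\,(I-\Pi)\big),
$$

so $\Pi\in\{0,I\}$ by (i). Thus all eigenvalues of $v$ are equidistant from each real $x$, and they have a common real part and a common modulus. The square of that modulus is

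$$
Q(v)=2\Big(\frac{\operatorname{tr}v}{d}\Big)^2-\frac{\operatorname{tr}v^2}{d},
$$

which is a quadratic form. ∎

**Example 2.4.** The conclusion of Lemma 2.3(ii) does not imply the criterion. The well-known space of matrices

$$
\begin{bmatrix}x&s&0\\ t&x&s\\0&-t&x\end{bmatrix},\qquad x,s,t\in\mathbb R,
$$

satisfies it with $Q=x^2$. For $x=1$, $s=z$, $t=1/z$ we have $\det f\equiv1$, yet $(-z,1,0)^{\rm T}\in\ker T(f)$. We must therefore look beyond the eigenvalues of individual elements of $V$.

### 2.3 Prescribing Local Factors

Let $X$ be the set of invertible elements of $V_{\mathbb C}$, and let $G\subset GL_d(\mathbb C)$ be the group generated by $X$. We write $G[[t]]$ and $G((t))$ for its points over formal power series and formal Laurent series.

**Lemma 2.5.** *$G$ is a connected algebraic group defined over $\mathbb R$. For every $\gamma\in G[[t]]$ and $N\ge1$, there are polynomials $u_1,\dots,u_k$ with coefficients in $V_{\mathbb C}$ and with $u_j(0)$ invertible, such that $\gamma\equiv u_1\cdots u_k \pmod{t^N}$.*

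*Proof.* The variety $X$ is irreducible and contains $I$. Hence the Zariski closures in $GL_d(\mathbb C)$ of the product sets $X^m$ form an increasing chain of irreducible sets. The chain stabilizes at a closed subsemigroup $G'$. A closed subsemigroup of $GL_d(\mathbb C)$ is a group, and $G'$ is stable under complex conjugation because $X$ is.

For large $m$ the product map $X^m\to G'$ is dominant. Its values at points where it is a submersion contain a nonempty Zariski open set $O$, and $O\cdot O=G'$. So $G'=G$, and the product map $X^{2m}\to G$ is a submersion at some point of every fibre. Apply a local holomorphic section near $\gamma(0)$ to the series $\gamma$, and truncate the factors. ∎

Let $A$ and $B$ be square matrix polynomials whose determinants are not identically zero. We write $A\sim_aB$ if $A^{-1}B$ is holomorphic and invertible at the point $a\in\mathbb C$. This is an equivalence relation, and

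$$
B\equiv A \pmod{(z-a)^M}\ \text{ with } M>\operatorname{ord}_a\det A\quad\Longrightarrow\quad A\sim_aB. \tag{2.3}
$$

Hermite interpolation of $V_{\mathbb C}$-valued data that are symmetric under complex conjugation produces a polynomial over $V$. Its determinant may have unwanted zeros. The next lemma removes them from a given disc.

**Lemma 2.6.** *Assume (2.2) with $Q$ positive semidefinite. Let $f_0$ be a polynomial over $V$ with $\det f_0\not\equiv0$, and let $Z\subset\{|z|<R\}$ be a finite set with $\overline Z=Z$. If $\operatorname{rank}Q\ge2$, assume also that $Z\cap\mathbb R=\emptyset$. Then there is a polynomial $f$ over $V$ such that $f\sim_af_0$ for all $a\in Z$, and $\det f$ has no zeros in $\{|z|\le R\}\setminus Z$.*

*Proof.* See Appendix A. ∎

Call a matrix $\Lambda$ *attainable* if $t\mapsto t^\Lambda$ is a one-parameter subgroup of $G$ and

$$
u(t)=\gamma(t)\,t^{\Lambda}\,\gamma'(t) \tag{2.4}
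$$

for some polynomial $u$ with coefficients in $V_{\mathbb C}$ and some $\gamma,\gamma'\in G[[t]]$. The eigenvalues of $\Lambda$ are then nonnegative. The set of attainable matrices contains $I$ and is invariant under conjugation by $G$.

**Proposition 2.7.** *Let $V$ satisfy the winding number criterion. If $\Lambda$ is attainable and commutes with its entrywise conjugate $\overline\Lambda$, then $\Lambda+\overline\Lambda$ is scalar.*

*Proof.* Take $u,\gamma,\gamma'$ as in (2.4), and let $N$ exceed all eigenvalues of $\Lambda$. By Lemma 2.5, write $\gamma\equiv u_1\cdots u_k\pmod{t^N}$.

*Step 1: a product that is locally equivalent to one factor.* We construct monic polynomials $F_k,F_{k-1},\dots,F_1$ over $V$, in this order, with the following properties:

- $F_j(z)\equiv u_j(z-i)\pmod{(z-i)^N}$;
- $F_j\equiv I\pmod{(z-a)^{\mu+1}}$ at each zero $a$ of $\det(F_{j+1}\cdots F_k)$, where $\mu$ is its multiplicity.

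These zeros differ from $\pm i$, because every $u_l(0)$ is invertible. Together with the conjugate condition at $-i$, the requirements form a symmetric Hermite problem. Let $P_j$ be its solution of least degree, and let $p_j$ be the real monic polynomial vanishing at the nodes to the prescribed orders. Then

$$
F_j(z)=P_j(z)+p_j(z)(zI+c_j)
$$

has the required properties for any $c_j\in V$.

If $\operatorname{rank}Q\ge2$, we also arrange that $\det F_j$ has no real zeros. By induction $p_j$ has none. It then suffices to choose $c_j$ whose image in $V/\{Q=0\}$ avoids the curve $x\mapsto-xI-P_j(x)/p_j(x)$, $x\in\mathbb R$. This is possible since the quotient has dimension at least two.

Put $\Phi=F_1\cdots F_k$, a monic polynomial of some degree $m$. Let $a$ be a zero of $\det F_j$. The factors to the right of $F_j$ are invertible at $a$, since otherwise $F_j(a)=I$. The factors to its left are congruent to $I$ to the order needed in (2.3). Hence

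$$
\Phi\sim_aF_1\cdots F_j\sim_aF_j. \tag{2.5}
$$

*Step 2: inserting the exponent.* Define

$$
\Psi(z)=\Phi(z)\,(z-i)^{\Lambda}(z+i)^{\overline\Lambda}.
$$

This polynomial has real coefficients, because $\Lambda$ and $\overline\Lambda$ commute. With $t=z-i$ we have $\gamma^{-1}\Phi=I+O(t^N)$, so

$$
u^{-1}\Phi\,t^\Lambda=\gamma'^{-1}t^{-\Lambda}\big(I+O(t^N)\big)t^\Lambda=\gamma'^{-1}\big(I+O(t)\big).
$$

The left side is rational, so $\Psi\sim_iu(z-i)$. The conjugate relation holds at $-i$. At each zero $a$ of $\det F_j$, relation (2.5) gives $\Psi\sim_aF_j$.

Let $Z$ consist of $\pm i$ and the zeros of $\det\Phi$. At every point of $Z$, the polynomial $\Psi$ is equivalent to a $V_{\mathbb C}$-valued polynomial, and these local models are symmetric under conjugation. By interpolation and (2.3), there is one polynomial $f_0$ over $V$ with $f_0\sim_a\Psi$ for all $a\in Z$.

*Step 3: the factorization.* Choose $R>\max_{a\in Z}|a|$ and take $f$ from Lemma 2.6. Then $f_+=\Psi^{-1}f$ is holomorphic and invertible on $|z|\le R$, while

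$$
f_-=z^{-m}\Phi(z)\,(1-i/z)^{\Lambda}(1+i/z)^{\overline\Lambda}
$$

is holomorphic and invertible on $R\le|z|\le\infty$. Moreover,

$$
f=f_-\,z^{mI+\Lambda+\overline\Lambda}\,f_+ .
$$

Lemma 2.3(i), applied to $f(Rz)$, shows that $\Lambda+\overline\Lambda$ is scalar. ∎

### 2.4 Compactness

We use the following standard facts about linear algebraic groups over $\mathbb C$. The first three are in [3]. The fourth is the Cartan–Iwahori decomposition; see [15, Ch. 2, §1].

**(G1)** A subgroup generated by connected closed subgroups is closed and connected. The quotient by a closed normal subgroup is a linear algebraic group.

**(G2)** A connected closed subgroup of $GL_d(\mathbb C)$ that acts completely reducibly is reductive.

**(G3)** A connected reductive group defined over $\mathbb R$ has a compact group of real points unless it has a nontrivial homomorphism from $\mathbb C^\times$ defined over $\mathbb R$. The image of any such homomorphism lies in a maximal torus defined over $\mathbb R$.

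**(G4)** If $G$ is connected and reductive, every element of $G((t))$ has the form $\gamma t^\Lambda\gamma'$, where $\gamma,\gamma'\in G[[t]]$ and $t^\Lambda$ is a one-parameter subgroup of $G$.

**Lemma 2.8.** *Suppose that $G$ is reductive, and let $\mathfrak s$ be the Lie algebra of a maximal torus. Then the attainable matrices in $\mathfrak s$ span $\mathfrak s$.*

*Proof.* Let $G_0$ be generated by the subgroups $t^\Lambda$ with $\Lambda$ attainable. It is closed and normal, and it contains the nonzero scalars. By (G1), it is the kernel of a morphism $\pi:G\to GL_m(\mathbb C)$.

For $v\in V_{\mathbb C}$, consider the rational matrix function $\pi(I+zv)$. At any $a\in\mathbb C$, fact (G4) gives

$$
I+(a+t)v=\gamma t^\Lambda\gamma'
$$

with $\Lambda$ attainable. The function therefore equals the power series $\pi(\gamma)\pi(\gamma')$ and has no pole at $a$. The same holds at infinity, because $I+v/t=t^{-1}(tI+v)$. So the function is constant and equal to $I$. It follows that $X\subset G_0$, and hence $G_0=G$.

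Decompose the Lie algebra of $G$ into its centre and its simple ideals, and decompose $\mathfrak s$ accordingly:

$$
\mathfrak g=\mathfrak z\oplus\bigoplus_j\mathfrak g_j,\qquad \mathfrak s=\mathfrak z\oplus\bigoplus_j\mathfrak s_j .
$$

The span $E$ of the attainable matrices in $\mathfrak s$ is invariant under the Weyl group. The $\mathfrak s_j$ are nontrivial, irreducible and pairwise inequivalent modules for that group. Therefore $E=\mathfrak z'\oplus\bigoplus_{j\in J}\mathfrak s_j$ for some subspace $\mathfrak z'\subset\mathfrak z$ and some index set $J$.

Every one-parameter subgroup $t^\Lambda$ is conjugate to one in the maximal torus. So all attainable matrices lie in the ideal $\mathfrak n=\mathfrak z'\oplus\bigoplus_{j\in J}\mathfrak g_j$. Their one-parameter subgroups generate $G$, which forces $\mathfrak n=\mathfrak g$. Hence $E=\mathfrak s$. ∎

*Proof of Theorem 2.2,* (i)⇒(iv). Suppose first that $V$ acts irreducibly on $\mathbb R^d$. Then $V_{\mathbb C}$ acts completely reducibly on $\mathbb C^d$. Since $X$ spans $V_{\mathbb C}$, the group $G$ is reductive by (G2).

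Let $G_1$ be the identity component of $G\cap SL_d(\mathbb C)$. It is normal in $G$, hence reductive, and it is defined over $\mathbb R$. Suppose that its group of real points is not compact. By (G3), there is a real matrix $H\ne0$ with $\operatorname{tr}H=0$ such that $t^H$ lies in a maximal torus of $G$ defined over $\mathbb R$. Let $\mathfrak s$ be the Lie algebra of this torus.

If $\Lambda\in\mathfrak s$ is attainable, then $\overline\Lambda\in\mathfrak s$, and $\Lambda+\overline\Lambda$ is scalar by Proposition 2.7. The commuting matrices $H$ and $\Lambda$ have integer eigenvalues, so $\operatorname{tr}(H\Lambda)$ is real. Consequently,

$$
2\operatorname{tr}(H\Lambda)=\operatorname{tr}\big(H(\Lambda+\overline\Lambda)\big)=0 .
$$

By Lemma 2.8 this gives $\operatorname{tr}H^2=0$, and so $H=0$, a contradiction.

The real points of $G_1$ thus form a compact group. It has finite index in the group of real $g\in G$ with $|\det g|=1$. The latter group is therefore compact and preserves an inner product on $\mathbb R^d$. In an orthonormal basis, every invertible $v\in V$ satisfies

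$$
v^{\rm T}v=|\det v|^{2/d}I=Q(v)I .
$$

By continuity this holds on all of $V$.

For general $V$, choose a block triangular form with irreducible diagonal blocks $\rho_j$ of sizes $d_j$. By Lemma 2.3(ii), $(\det\rho_j(v))^2=Q(v)^{d_j}$, with the same $Q$ for every $j$.

Fix $j$, and lift a regular Laurent polynomial over $\rho_j(V)$ with winding number zero to a Laurent polynomial $f$ over $V$. Then $Q(f)$ has no zeros and has winding number zero. So $T(f)$ is invertible, and all its diagonal blocks are Fredholm of index zero. The first block is injective, hence invertible, and induction shows that every block is invertible.

Thus each $\rho_j(V)$ satisfies the winding number criterion, and the irreducible case gives (2.1). ∎

## 3 Bounded Generating Functions

Coburn's lemma for complex entries needs no continuity. Requiring it in this generality leaves a smaller class of spaces.

**Theorem 3.1.** *Let $V\subset\mathbb R^{d\times d}$ be a linear space containing $I$, and let $\mathcal A$ be the associative algebra that it generates. The following are equivalent.*

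**(i)** *For every bounded $f$ over $V$ whose determinant is not zero almost everywhere, one of $T(f)$ and $T(f)^*$ is injective.*

**(ii)** *For every bounded $f$ over $V$ such that $f^{-1}$ is bounded and $T(f)$ is Fredholm, one of $T(f)$ and $T(f)^*$ is injective.*

**(iii)** *$\mathcal A/\operatorname{rad}\mathcal A$ is isomorphic to $\mathbb R$, $\mathbb C$ or $\mathbb H$.*

The obstruction is that left and right multiplication by the same quaternion function can give different indices. For general matrix symbols, this kind of asymmetry is known from [4].

**Lemma 3.2.** *There is a bounded quaternion generating function $f$ with bounded inverse such that $T(\chi(f))$ and $T(\chi(f)^{\rm T})$ are Fredholm, with indices $-2$ and $0$, respectively.*

*Proof.* Let $\varphi(z)=\log(1+z^2)$ and $s=\operatorname{Im}\varphi$ on $\mathbb T$. On each of the two arcs between $i$ and $-i$, the function $s$ increases from $-\pi/2$ to $\pi/2$. Let $b(z)=1$ for $\operatorname{Re}z>0$ and $b(z)=1+\mathtt j$ for $\operatorname{Re}z<0$. Put

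$$
f=e^{5is/6}\,(\cos\overline\varphi+\mathtt i\sin\overline\varphi)\,b .
$$

Each factor has quaternion Fourier coefficients. Since $s$ is bounded, each factor is bounded and has a bounded inverse.

Set $a_1=e^{5is/6}\chi(b)$ and $a_2=e^{2s\sigma}a_1$. From $\overline\varphi=\varphi-2is$ we get

$$
\chi(f)=e^{i\overline\varphi\sigma}a_1,\qquad \chi(f)^{\rm T}=a_2^{\rm T}e^{i\varphi\sigma}.
$$

By Lemma 1.1(ii), it suffices to compute the indices of $T(a_1)$ and $T(a_2^{\rm T})$. We use Lemma 1.1(iv), whose formula is unchanged by transposition. For both $a_1$ and $a_2$, the argument of the determinant increases by $5\pi/3$ on each arc.

The two jump matrices of $a_1$ are $e^{-5\pi i/6}\chi(1+\mathtt j)^{\pm1}$. The eigenvalues of each have principal arguments $-7\pi/12$ and $11\pi/12$, with sum $\pi/3$. Hence

$$
\operatorname{ind}T(a_1)=-\frac{2(5\pi/3+\pi/3)}{2\pi}=-2 .
$$

The jump matrices of $a_2$ are $e^{-5\pi i/6}$ times

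$$
e^{-2\pi\sigma}\chi(1+\mathtt j)\qquad\text{and}\qquad\chi(1+\mathtt j)^{-1}e^{-2\pi\sigma}.
$$

These two real matrices have traces $2\cosh2\pi$ and $\cosh2\pi$, and determinants $2$ and $1/2$. So their eigenvalues are positive. Each jump contributes $-5\pi/3$, and the index is zero. ∎

*Proof of Theorem 3.1.* The implication (i)⇒(ii) is clear.

Assume (iii), and denote the quotient by $\mathbb K$. Every composition factor of the $\mathcal A$-module $\mathbb R^d$ is isomorphic to $\mathbb K$. So $T(f)$ is block triangular with all diagonal blocks equal to $T(g)$, for one nonzero generating function $g$ over $\mathbb K\subset\mathbb H$. It suffices to prove that $T(g)$ or $T(g)^*$ is injective on $\ell^2(\mathbb N;\mathbb H)$.

Suppose that $T(g)x=0$ and $T(g)^*y=0$ with $x,y\neq0$. Put

$$
\mathbf X(z)=\sum_k\chi(x_k)z^k,\qquad \mathbf Y(z)=\sum_k\chi(y_k)z^k .
$$

As in Coburn's argument, the first equation shows that the integrable function $\mathbf Y^*\chi(g)\mathbf X$ has only negative Fourier modes, and the second shows that it has only positive ones. So it vanishes.

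Now $\det\mathbf X\in H^1$ is nonzero, since $\det\mathbf X(r)=|\sum_k x_kr^k|^2$ for real $r\in(-1,1)$. Hence $\mathbf X$ is invertible almost everywhere on $\mathbb T$, and so is $\mathbf Y$. This gives $g=0$, a contradiction, and (i) follows.

Assume (ii). By Theorem 2.2, $V$ is of Hurwitz–Radon type. Let $\rho$ be the block diagonal part. It is a homomorphism on $\mathcal A$ with nilpotent kernel, and it vanishes on the null space of $Q$. Choose $Q$-orthonormal elements $I,e_1,\dots,e_{r-1}$ of $V$, where $r=\operatorname{rank}Q$. Polarizing (2.1) shows that the matrices $E_l=\rho(e_l)$ anticommute and have square $-I$. If $r\le3$, then $\rho(\mathcal A)$ is $\mathbb R$, $\mathbb C$ or $\mathbb H$, as required.

Let $r\ge4$. The matrix $\omega=E_1E_2E_3$ has square $I$ and commutes with $E_1,E_2,E_3$. If $\omega=\pm I$, then $r=4$, because $E_4$ would anticommute with $\omega$. In this case $\rho(\mathcal A)\cong\mathbb H$.

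It remains to exclude the case where $\omega$ has both eigenvalues. Under $E_1,E_2,E_3$, the space $\mathbb R^d$ then splits into $m_1\ge1$ copies of $\mathbb H$ with left multiplication by $\mathtt i,\mathtt j,\mathtt k$, and $m_2\ge1$ copies with right multiplication. Here $d=4(m_1+m_2)$.

In the coefficients of the function from Lemma 3.2, replace $1,\mathtt i,\mathtt j,\mathtt k$ by $I,e_1,e_2,e_3$. We obtain a bounded function $F$ over $V$ with bounded inverse. The operator $T(F)$ is Fredholm, and

$$
\operatorname{ind}T(F)=-4m_1<0,\qquad\operatorname{ind}T(z^{-1}F)=d-4m_1>0 .
$$

Separating even and odd rows and columns identifies $T(z^{-1}F(z^2))$ with $T(F)\oplus T(z^{-1}F)$. This Fredholm operator has both a kernel and a cokernel, contrary to (ii). ∎

## 4 Hypercomplex Toeplitz Matrices

### 4.1 The Admissible Number Systems

For a hypercomplex number system $A$, we take $V=\{L_a:a\in A\}$, where $L_ax=ax$. An ideal $J$ is *left nilpotent* if, for some $k$, all products $L_{a_1}\cdots L_{a_k}$ with $a_l\in J$ vanish. A simple unital algebra has no nonzero left nilpotent ideal, and neither does a direct sum of such algebras.

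**Corollary 4.1.** *Let $A$ be a finite-dimensional real algebra with identity.*

**(i)** *Suppose that $A$ has no nonzero left nilpotent ideal. Then the winding number criterion holds exactly when $A$ is isomorphic to $\mathbb R$, $\mathbb C$, $\mathbb H$ or $\mathbb O$. Coburn's lemma, in the form of Theorem 3.1(i), holds exactly when $A$ is isomorphic to $\mathbb R$, $\mathbb C$ or $\mathbb H$.*

**(ii)** *If $A$ is associative, each of the two properties is equivalent to $A/\operatorname{rad}A$ being isomorphic to $\mathbb R$, $\mathbb C$ or $\mathbb H$.*

*Proof.* Suppose that the criterion holds. The last block in (2.1) acts on $A/A'$ for a proper left ideal $A'$. This quotient has a Euclidean norm with $|[ax]|^2=Q(a)|[x]|^2$. Since $1\notin A'$, we may normalize $|[1]|=1$. Then $Q(a)=|[a]|^2$, and hence

$$
Q(ax)=Q(a)Q(x).
$$

So $J=\{Q=0\}$ is a two-sided ideal, and it is left nilpotent by (2.1). The unital algebra $A/J$ has a positive definite multiplicative quadratic form. By Hurwitz's theorem [2], it is $\mathbb R$, $\mathbb C$, $\mathbb H$ or $\mathbb O$.

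Conversely, these four algebras satisfy (2.1). The remaining statements follow from Theorem 3.1, whose proof excludes $\mathbb O$ because $\operatorname{rank}Q=8$. ∎

For example, both properties hold for the dual quaternions. Both fail for the split quaternions, the commutative (reduced) biquaternions and the sedenions, and for every unital real division algebra of finite dimension other than the four classical ones.

Complex linear conditions on the blocks give nothing beyond the scalar theory.

**Corollary 4.2.** *A complex linear space $V\subset\mathbb C^{d\times d}$ containing $I$ satisfies the winding number criterion if and only if, in some basis, all its elements are upper triangular with constant diagonal.*

*Proof.* Regard $V$ as a space of real $2d\times2d$ matrices. This doubles $w(f)$, so the criterion is unchanged. If it holds, Lemma 2.3(ii) applied to $v+cI$ for all $c\in\mathbb C$ shows that $v$ has a single eigenvalue $\lambda(v)$ on $\mathbb C^d$. Then $Q(v-\lambda(v)I)=0$. By (2.1), these differences generate a nilpotent algebra, which can be put in strictly upper triangular form. The converse follows from the scalar case. ∎

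### 4.2 The Degree and the Spectra

Let $\mathbb K\in\{\mathbb C,\mathbb H,\mathbb O\}$, with real dimension $d$ and unit sphere $S^{d-1}$. Write a continuous generating function over $\mathbb K$ as $f(e^{i\theta})=A(\theta)+iB(\theta)$, where $A$ and $B$ are $\mathbb K$-valued, $A$ is even and $B$ is odd. For imaginary units $\mathtt p\in\mathbb K$, define

$$
f^\sharp(\cos\theta+\mathtt p\sin\theta)=A(\theta)+B(\theta)\mathtt p .
$$

This is the usual slice construction [10], and it gives a continuous map $f^\sharp:S^{d-1}\to\mathbb K$. For summable coefficients, $f^\sharp(q)=\sum_k t_kq^k$. The quaternion-valued generating function of [14] is the restriction of $f^\sharp$ to one circle $\exp(\mathtt p\theta)$.

For $\lambda\notin f^\sharp(S^{d-1})$, let $\deg(f,\lambda)$ be the Brouwer degree of $(f^\sharp-\lambda)/|f^\sharp-\lambda|$. The *left spectrum* $\sigma_l(T(f))$ is the set of $\lambda\in\mathbb K$ for which $T(f-\lambda)$ is not invertible.

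**Theorem 4.3.** *Let $f$ be a continuous generating function over $\mathbb K\in\{\mathbb C,\mathbb H,\mathbb O\}$, and let $\lambda\in\mathbb K$.*

**(i)** *$T(f-\lambda)$ is Fredholm exactly when $\lambda\notin f^\sharp(S^{d-1})$. With $k=\deg(f,\lambda)$, its kernel and cokernel then have real dimensions $d\max(-k,0)$ and $d\max(k,0)$. Consequently,*

$$
\sigma_l(T(f))=f^\sharp(S^{d-1})\ \cup\ \{\lambda\notin f^\sharp(S^{d-1}):\deg(f,\lambda)\ne0\}.
$$

**(ii)** *If $\lambda\notin\sigma_l(T(f))$, then $\{T_n(f-\lambda)\}$ is stable. Otherwise the smallest singular value of $T_n(f-\lambda)$ tends to zero. It does so at least exponentially fast if $f$ is a Laurent polynomial and $\lambda\in\sigma_l(T(f))\setminus f^\sharp(S^{d-1})$.*

*Proof.* We may take $\lambda=0$. Here

$$
Q(f)=|A|^2-|B|^2+2i\langle A,B\rangle .
$$

Left multiplication by $B\neq0$ is a similarity of $\mathbb K$ that sends $1$ to $B$. So $A+B\mathtt p=0$ for some imaginary unit $\mathtt p$ exactly when $|A|=|B|$ and $A\perp B$. This is also true when $B=0$. Thus $f$ is regular exactly when $f^\sharp$ omits zero.

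For regular $f$, let $h$ be the continuous square root of $Q(f)$ on $0\le\theta\le\pi$ with $h(0)>0$. Since $h(\pi)$ is real, the argument of $h$ changes by $k\pi$ for some integer $k$. By symmetry, $\operatorname{wind}Q(f)=2k$, and therefore $w(f)=dk$.

We now deform $f$ on $[0,\pi]$, keeping $Q(f)\ne0$ and keeping both endpoint values in $\mathbb K$. Such a deformation induces a zero-free homotopy of $f^\sharp$. The path $f/h$ lies in the complex quadric $\{Q=1\}$, which retracts onto $S^{d-1}$ by

$$
a+ib\longmapsto\sqrt{1+\tau^2|b|^2}\,\frac a{|a|}+i\tau b,\qquad 1\ge\tau\ge0 .
$$

The resulting path in the connected sphere has free endpoints, so it contracts to $1$. The path $h$ deforms to $e^{ik\theta}$ by linear interpolation of logarithms. Hence $f^\sharp$ is homotopic to $q\mapsto q^k$.

This map has degree $k$; compare [9]. Indeed, for $k\ge1$ a nonreal point has $k$ preimages, each with positive Jacobian $k(\sin k\theta/\sin\theta)^{d-2}$, and conjugation has degree $-1$. Part (i) now follows from Lemma 1.1(i) and Theorem 2.2(ii).

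The stability in (ii) is Theorem 2.2(iii). If $T(f)$ is not invertible, then $T(f)$ or $T(f)^*$ has finitely supported approximate null vectors. These are approximate null vectors of $T_n(f)$ or $T_n(f)^*$ for all large $n$.

Finally, let $f$ be a regular Laurent polynomial with $k<0$, and let $0\ne x\in\ker T(f)$. Then $fx$ is a Laurent polynomial, so $x$ is rational with no poles in $|z|\le1$. Its coefficients decay exponentially, and its truncations have exponentially small residuals. For $k>0$, use the adjoint. ∎

For quaternions, the left and right spectra agree on the real axis, so Theorem 4.3 also gives the real points of the right spectrum. A complex number $\lambda$ belongs to the right spectrum when $T(\chi(f)-\lambda I)$ is not invertible. Off the real axis, the eigenvalues of $\chi(f)$ do not decide this.

**Example 4.4.** Consider the banded quaternion generating functions

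$$
f_1=z-z^{-1}+(z^2-z^{-2})\mathtt i,\qquad f_2=z-z^{-1}+(1-z^{-2})(1+\mathtt jz)\,\mathtt i\,(1-\mathtt jz).
$$

We have $\chi(f_1)=\operatorname{diag}(a_+,a_-)$ with $a_\pm(e^{i\theta})=\mp2\sin2\theta+2i\sin\theta$. Also,

$$
\chi(f_2)=h\,\chi(f_1)\,h^{-1},\qquad h=\begin{bmatrix}1&-z\\z&1\end{bmatrix},
$$

as rational functions. So the two symbols have the same eigenvalues at every point of $\mathbb T$. Since $\operatorname{wind}(a_\pm-i)=\mp1$, the point $i$ is in the right spectrum of $T(f_1)$.

The operator $T(\chi(f_2)-iI)$ is Fredholm of index zero. If $x$ is in its kernel, then $y=z^2(\chi(f_2)-iI)x$ is a vector polynomial of degree at most one, and

$$
h^{-1}y=z^2\operatorname{diag}(a_+-i,\;a_--i)\,h^{-1}x\qquad(|z|<1).
$$

The polynomials $z^2(a_+-i)$ and $z^2(a_--i)$ have one and three zeros in the disc, respectively. Hence the quadratic $y_2-zy_1$ has three zeros and vanishes identically, so $y=c\,(1,z)^{\rm T}$. The first component of $h^{-1}y$ is then the constant $c$, and it has a zero. Thus $y=0$ and $x=0$. So $i$ is not in the right spectrum of $T(f_2)$.

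## 5 Concluding Remarks

For linear coefficient spaces containing the identity, the winding number criterion and Coburn's lemma are each equivalent to an algebraic condition. Continuous generating functions lead to Hurwitz–Radon spaces, and among simple unital algebras to the four in Hurwitz's theorem. Bounded generating functions lead to the three algebras in Frobenius's theorem. Over the quaternions and octonions, the invariant sought in [14] is the degree of the generating function on the whole unit sphere.

Two questions remain. The first is to describe the nonreal right spectrum of a quaternion Toeplitz operator, which by Example 4.4 depends on more than the eigenvalues of the symbol. The second is to find all Wiener–Hopf indices that occur over a space which is not of Hurwitz–Radon type. The proof of Proposition 2.7 suggests that they are governed by the real one-parameter subgroups of $G$.

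## Appendix A. Proof of Lemma 2.6

For an integer $M$, write $\equiv_M$ for congruence modulo $(z-a)^M$ at every $a\in Z$, and put $P_M=\prod_{a\in Z}(z-a)^M$. The polynomial $P_M$ is real. We take $M$ large in terms of $f_0$.

**Rank one.** Write $f_0=x(z)I+n(z)$, where the coefficients of $n$ lie in the null space of $Q$. Factor $x=py$ into real polynomials, where all zeros of $p$ lie in $Z$ and no zero of $y$ does. Choose a real polynomial $s$ with $sy\equiv_M1$, and put $f=pI+sn$. Then $Q(f)=p^2$ and $f\equiv_Msf_0$. Since $s$ has no zeros in $Z$, relation (2.3) gives the claim.

**Rank at least two.** Choose real coordinates $(x_1,x_2,y)$ on $V$ with

$$
Q=x_1^2+x_2^2+Q_1(y),
$$

and use the same letters for the coordinates of $f_0$. Since $Q(f_0)\not\equiv0$, we may assume that $x_1\not\equiv0$. For a holomorphic function $\zeta$, put $\zeta^\dagger(z)=\overline{\zeta(\bar z)}$. With $\zeta_0=x_1+ix_2$ we have $x_1^2+x_2^2=\zeta_0\zeta_0^\dagger$.

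Factor $Q(f_0)=ps$ into real polynomials, where $p$ is monic with all its zeros in $Z$, and $s$ has no zero in $Z$. As $Z$ has no real points, $p$ and $P_M$ are positive on $\mathbb R$, and there is a real polynomial $h$ with $e^h\equiv_Ms$. After adding a large positive multiple of $P_M$ to $h$, the entire function

$$
E=pe^h-Q_1(y)
$$

is positive on $[-2R,2R]$. It satisfies $E=E^\dagger$ and $E\equiv_M\zeta_0\zeta_0^\dagger$. For $M>2\deg\zeta_0$, the functions $E$ and $\zeta_0\zeta_0^\dagger$ therefore vanish to the same order at each point of $Z$.

Let $b$ be the monic polynomial with the following zeros:

- each $a\in Z$, with multiplicity $\operatorname{ord}_a\zeta_0$;
- each zero of $E$ in $\{|z|<2R,\ \operatorname{Im}z>0\}\setminus Z$, with its multiplicity.

Then $E/(bb^\dagger)$ is holomorphic and zero-free in $|z|<2R$, and it is positive on the real diameter. So it has a holomorphic square root $c=c^\dagger$. The function $\zeta_1=bc$ satisfies $\zeta_1\zeta_1^\dagger=E$.

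The ratio $\kappa=\zeta_0/\zeta_1$ is holomorphic and nonzero at each point of $Z$. With $M'=M-2\deg\zeta_0$, it satisfies $\kappa\kappa^\dagger\equiv_{M'}1$. Choose a real polynomial $\psi$ such that $e^{i\psi}\equiv\kappa$ modulo $(z-a)^{M'}$ at the points $a\in Z$ in the upper half-plane. At the conjugate points we get $e^{-i\psi}\equiv\kappa^\dagger\equiv1/\kappa$. Hence $\zeta=\zeta_1e^{i\psi}$ satisfies

$$
\zeta\equiv_{M'}\zeta_0,\qquad\zeta\zeta^\dagger=E .
$$

Let $g$ be the function with coordinates

$$
\Big(\frac{\zeta+\zeta^\dagger}2,\ \frac{\zeta-\zeta^\dagger}{2i},\ y\Big).
$$

It is holomorphic in $|z|<2R$, its Taylor coefficients lie in $V$, and $Q(g)=pe^h$. Moreover $g=f_0+P_{M'}g_1$, where $g_1$ is holomorphic in the same disc with Taylor coefficients in $V$.

Replace $g_1$ by its Taylor polynomial of degree $m$, and call the resulting polynomial $f$. For large $M$, the polynomial $p$ divides $P_{M'}$, and (2.3) gives $f\sim_af_0$ for all $a\in Z$. As $m\to\infty$, the polynomial $Q(f)/p$ converges to $e^h$ uniformly on $|z|\le R$. It is therefore zero-free there for large $m$, and (2.2) completes the proof. ∎
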